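# A short proof of the greedy guarantee for co-exposure maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A social network can counter polarization by letting its users hear both sides of a debate. Tu, Aslay and Gionis formalized this goal as co-exposure maximization: choose disjoint seed sets for two campaigns, with budgets $k_r\le k_b$, so that both campaigns reach as many common users as possible in expectation. Their main theorem says that a greedy algorithm on pairs of seeds has approximation ratio $1/((1+2\lceil k_b/k_r\rceil)k_r)$. Its proof passes through an auxiliary optimization problem and the theory of $p$-systems. In this paper, we derive the theorem from one elementary charging argument that uses no outside result. The argument gives the stronger ratio $1/(2k_b+1)$ for the same algorithm, which is nearly tight for equal budgets. We also give short proofs of the approximation and sample-size guarantees for the sampling-based version of the algorithm.

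## 1 Introduction

Users of a social network often encounter only one side of a controversial issue. A platform that hosts two opposing campaigns can act against this by choosing where each campaign starts. Tu, Aslay and Gionis [10] introduced *co-exposure maximization* (CoEM) to model that choice. Its objective is not submodular, since a seed of one campaign may be worthless until a suitable seed of the other is added. Their algorithm, Pairs-Greedy, therefore selects seeds in pairs, and their main theorem [10, Theorem 4.9] bounds its approximation ratio.

In this paper, we give a direct proof of that theorem. We compare the greedy solution with the set of *all* pairs formed by an optimal red seed and an optimal blue seed. This set is usually far from feasible, but the argument needs only two facts about it: it has at most $k_rk_b$ pairs, and each node lies in at most $k_b$ of them. A greedy step thus touches at most $2k_b$ of these pairs. We charge them to the greedy steps at this rate, and all of them are paid for before either budget can obstruct the algorithm.

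The resulting ratio $1/(2k_b+1)$ equals the original one when $k_r=1$ and is strictly better otherwise. For example, when both budgets equal $k$, it replaces $1/(3k)$ by $1/(2k+1)$.

Proofs appear in the supplementary material. Sections A and B contain the entire proof of the main theorem. The remaining sections concern tightness and sampling.

## 2 Related work

Our argument belongs to the classical analysis of greedy algorithms. Charging a bounded number of optimal elements to each greedy step underlies the results of Fisher, Nemhauser and Wolsey [6], Mestre [8], and Calinescu et al. [3]. We borrow this technique, and we also use the possible-world view of influence due to Kempe, Kleinberg and Tardos [7].

Selecting pairs greedily has been studied as well. D'Angelo, Olsen and Severini [5] do so for maximum coverage with pairs. Becker et al. [1] extend the method to balancing several campaigns, and their Lemma 1 compares a greedy step with all tuples drawn from an optimal solution, as we do here. These problems have a single cardinality budget, so every tuple stays available while the budget lasts. In Pairs-Greedy, one selection can rule out many optimal pairs, and the analysis has to pay for them.

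The closest work is that of Tu et al. [10], to whom the problem, the pair objective and both algorithms are due. Theirs is the only earlier proof of the theorem that we know. It represents seed sets by feasible sets of pairs (their Lemma 4.3), proves the pair objective submodular (Lemma 4.5), and relates the two optima by a cyclic decomposition (Lemma 4.6). It then shows that the feasible sets form a $p$-system (Lemmas 4.7 and 4.8) and invokes the greedy theorem for such systems [3]. Our proof of the theorem needs no auxiliary optimum, no decomposition, no comparison of bases and no general greedy theorem.

## 3 Problem definition

**Ingredients.** We are given a directed graph $G=(V,E)$ on $n\ge2$ nodes and two campaigns, $r$ (red) and $b$ (blue). Each edge $(u,v)$ has propagation probabilities $p^r_{uv}$ and $p^b_{uv}$. The budgets are positive integers, and the campaigns are named so that $k_r\le k_b$. We write $\tau=\lceil k_b/k_r\rceil$.

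**Possible-world semantics.** The campaigns spread by independent cascades. A *possible world* $w$ keeps a copy of edge $(u,v)$ in color $i\in\{r,b\}$ with probability $p^i_{uv}$, independently over edges and colors. Let $I^i_w(S)$ be the set of nodes reachable from $S$ in color $i$, including $S$ itself. The expected co-exposure of two seed sets is

$$\Phi(S_r,S_b)=\sum_w \Pr[w]\,\bigl|I^r_w(S_r)\cap I^b_w(S_b)\bigr|.$$

**Problem 3.1** (CoEM [10]). *Maximize $\Phi(S_r,S_b)$ over disjoint sets $S_r,S_b\subseteq V$ with $|S_r|\le k_r$ and $|S_b|\le k_b$.*

We fix an optimal solution $(S_r^*,S_b^*)$ and denote its value by $\Phi^*$.

## 4 Theoretical analysis

We first recall the algorithm. Let $\mathcal E$ be the set of ordered pairs of distinct nodes. For $X\subseteq\mathcal E$, let $X_r$ and $X_b$ be the sets of first and second coordinates of its pairs.

**Definition 4.1** (Set-of-pairs system [10]). *The family $\mathcal I$ consists of the sets $X\subseteq \mathcal E$ such that (i) $|X_r|\le k_r$; (ii) $|X_b|=|X|\le k_b$; (iii) $X_r\cap X_b=\emptyset$; and (iv) each node of $X_r$ lies in at most $\tau$ pairs of $X$.*

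In particular, $(X_r,X_b)$ is feasible for CoEM whenever $X\in\mathcal I$.

**Definition 4.2** (Coverage function). *Take a finite set of items with non-negative weights, and let $\mu$ denote total weight. Assign a set $A(e)$ of items to each $e\in\mathcal E$, and put $A(X)=\bigcup_{e\in X}A(e)$. Then $h(X)=\mu(A(X))$ is called a coverage function.*

> **Algorithm 1: Pairs-Greedy** [10]
>
> **Input:** a coverage function $h$.
>
> 1. Set $X\leftarrow\emptyset$.
> 2. While some $e\in\mathcal E\setminus X$ satisfies $X\cup\{e\}\in\mathcal I$, add such an $e$ with the largest gain $h(X\cup\{e\})-h(X)$, breaking ties arbitrarily.
> 3. Return $X$.

For CoEM, there is an item $(w,v)$ of weight $\Pr[w]$ for each world $w$ and node $v$. The pair $(x,y)$ covers this item if $v\in I_w^r(\{x\})\cap I_w^b(\{y\})$. We call the resulting coverage function $g$; it is written $\mathbb E[g]$ in [10]. A node is co-exposed exactly when some red seed and some blue seed both reach it. Hence, for disjoint seed sets,

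$$\Phi(S_r,S_b)=g(S_r\times S_b).\tag{1}$$

Our only lemma says that the greedy solution competes with any set of pairs that has small size and small degrees, feasible or not.

**Lemma 4.1.** *Let $X$ be the output of Algorithm 1 on a coverage function $h$, and let $d$ be a positive integer. If $P\subseteq\mathcal E$ has at most $2dk_r$ pairs and every node lies in at most $d$ of them, then $h(P)\le(2d+1)\,h(X)$.*

Taking $P=S_r^*\times S_b^*$ and $d=k_b$ gives the main theorem.

**Theorem 4.2.** *The output $X$ of Algorithm 1 on $g$ satisfies*

$$\Phi(X_r,X_b)\ \ge\ \frac{\Phi^*}{2k_b+1}\ \ge\ \frac{\Phi^*}{(1+2\lceil k_b/k_r\rceil)\,k_r}.$$

This contains Theorem 4.9 of [10]. In the notation used there, the left side is $\mathbb E[f(X_f^G)]$, and the benchmark $\mathbb E[f(X^*)]$ is the co-exposure of a feasible solution, so it is at most $\Phi^*$.

For equal budgets, the new bound leaves little room for improvement.

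**Lemma 4.3.** *For $k_r=k_b=k\ge2$, Algorithm 1 does not guarantee any ratio larger than $1/(2k)$ for CoEM.*

## 5 Algorithms

Evaluating $g$ exactly is expensive, so the algorithm TCEM of [10] estimates it by reverse sampling, a technique of Borgs et al. [2]. In this section, we recover the probabilistic guarantees of TCEM. We do not revisit its implementation or running time.

A random *reverse-reachable pairs set* (RRP-set) $R$ consists of the pairs that cover $(w,v)$, for a random world $w$ and an independent uniform node $v$. Thus $\Pr[R\cap Y\ne\emptyset]=g(Y)/n$ for every $Y\subseteq\mathcal E$. Given a sample $\mathcal R$ of RRP-sets, let $\hat g(Y)$ be $n$ times the fraction of them that meet $Y$. This is a coverage function whose items are the samples. TCEM runs Algorithm 1 on $\hat g$, and we denote the output by $\tilde X$.

We call the maximal members of $\mathcal I$ *bases* and let $N$ be their number. Algorithm 1 always returns a base. Let $\mathrm{OPT}=\max_{Y\in\mathcal I}g(Y)$, which we assume to be positive, and fix $\epsilon,\ell>0$. The first statement is the approximation guarantee of [10, Theorem 5.2].

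**Theorem 5.1.** *Suppose that each base $Y$ satisfies*

$$|\hat g(Y)-g(Y)|<\tfrac{\epsilon}{2}\,\mathrm{OPT}\tag{2}$$

*with probability at least $1-n^{-\ell}/N$. Then $\Phi(\tilde X_r,\tilde X_b)\ge\bigl(\frac1{(1+2\tau)k_r}-\epsilon\bigr)\Phi^*$ with probability at least $1-n^{-\ell}$.*

Let $\lambda=4n\epsilon^{-2}(2+\epsilon/3)\ln(2Nn^\ell)$, as in [10]. The sample size prescribed there also suffices for the improved ratio.

**Theorem 5.2.** *Let $\mathcal R$ consist of a fixed number $\theta\ge\lambda/\mathrm{OPT}$ of independent RRP-sets. Then the hypothesis of Theorem 5.1 holds. Moreover, $\Phi(\tilde X_r,\tilde X_b)\ge\bigl(\frac1{2k_b+1}-\epsilon\bigr)\Phi^*$ with probability at least $1-n^{-\ell}$.*

Since OPT is unknown, TCEM searches for a lower bound LB with the test of Tang, Shi and Xiao [9]. Fix $\epsilon_2>0$. In round $i=1,\dots,\lfloor\log_2n\rfloor$, it sets $y_i=n/2^i$ and extends the sample to size

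$$\theta_i=\Bigl\lceil \epsilon_2^{-2}\,(2+2\epsilon_2/3)\,\ln(Nn^\ell\log_2n)\,\frac{n}{y_i}\Bigr\rceil.$$

It then computes a greedy base $Y$. If $\hat g(Y)\ge(1+\epsilon_2)y_i$, the search stops with $\mathrm{LB}=\hat g(Y)/(1+\epsilon_2)$. If no round succeeds, it takes $\mathrm{LB}=1$. Finally, the sample is extended, if necessary, to $\lceil\lambda/\mathrm{LB}\rceil$ sets. The next statement is [10, Theorem 5.5].

**Theorem 5.3.** *If $\mathrm{OPT}\ge1$, the final sample has size at least $\lambda/\mathrm{OPT}$ with probability at least $1-n^{-\ell}$.*

The condition $\mathrm{OPT}\ge1$ is implicit in [10], where $1$ serves as the default lower bound. It cannot simply be dropped: as the edge probabilities tend to zero, $\lambda/\mathrm{OPT}$ diverges while the sample size stays bounded.

Chen [4] observed that a guarantee for a fixed sample size need not transfer directly to a size chosen from the same sample. His remedy of redrawing the final sample applies here. With it, Theorems 5.2 and 5.3 give the ratio $\frac1{2k_b+1}-\epsilon$ with probability at least $1-2n^{-\ell}$ when $\mathrm{OPT}\ge1$.

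## 6 Conclusions

We have shown that the greedy guarantee for co-exposure maximization follows from charging all pairs of optimal seeds directly to the greedy steps. This shortens the proof and improves the ratio to $1/(2k_b+1)$. For equal budgets $k\ge2$, the worst-case ratio lies between $1/(2k+1)$ and $1/(2k)$. It would be interesting to determine it for unequal budgets, where the algorithm may reuse a red seed, a freedom that our argument does not exploit.

# Supplementary material

## A Proof of Lemma 4.1

*Proof.* Let $X^t$ be the greedy solution after $t$ steps, and let $\delta_t=h(X^t)-h(X^{t-1})$. We cross out pairs of $P$ as the algorithm runs. At each step, cross out the surviving pairs that share a node with the selected pair; there are at most $2d$ of them. Then cross out arbitrary further pairs, until $2d$ have been crossed out in this step or none remain.

Suppose that $e\in P$ survives the first $t\ge0$ steps. Then $2dt<|P|\le2dk_r$, so $|X^t|=t<k_r\le k_b$. Also, neither node of $e$ occurs in $X^t$. Hence $X^t\cup\{e\}$ satisfies (i)–(iv). The algorithm therefore performs step $t+1$, and $e$ is one of its candidates.

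It follows that every $e\in P$ is crossed out at some step $t$ and is a candidate at that step. By the greedy rule,

$$\mu\bigl(A(e)\setminus A(X)\bigr)\le\mu\bigl(A(e)\setminus A(X^{t-1})\bigr)\le\delta_t.$$

Each step crosses out at most $2d$ pairs, so

$$h(P)\le h(X)+\sum_{e\in P}\mu\bigl(A(e)\setminus A(X)\bigr)\le h(X)+2d\sum_t\delta_t=(2d+1)\,h(X).\qquad\square$$

## B Proof of Theorem 4.2

*Proof.* Since $S_r^*$ and $S_b^*$ are disjoint, $P=S_r^*\times S_b^*$ is a subset of $\mathcal E$ in which each node occurs at most $k_b$ times. Also $|P|\le k_rk_b$. By (1) and Lemma 4.1 with $d=k_b$,

$$\frac{\Phi^*}{2k_b+1}=\frac{g(P)}{2k_b+1}\le g(X)\le g(X_r\times X_b)=\Phi(X_r,X_b).$$

Finally, $2k_b+1\le2\tau k_r+k_r$. $\square$

## C Proof of Lemma 4.3

*Proof.* Start with nodes $a_1,a_2$, nodes $c_1,\dots,c_k$, and nodes $u_j,z_j$ for $1\le j<k$. To *attach a sink* to a pair $(x,y)$, add a new node with two incoming edges: one from $x$ with $(p^r,p^b)=(1,0)$, and one from $y$ with $(p^r,p^b)=(0,1)$. For an integer $M\ge2$, attach $M$ sinks to each $(a_i,c_j)$, attach $M+1$ to $(a_1,a_2)$, and attach two to each $(u_j,z_j)$.

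A pair of starting nodes covers exactly its own sinks, and a pair containing a sink covers at most one node. The algorithm thus selects $(a_1,a_2)$ first. As $\tau=1$, this rules out every $(a_i,c_j)$. It then selects the $k-1$ pairs $(u_j,z_j)$ and ends with co-exposure $M+2k-1$. The seed sets $\{a_1,a_2\}$ and $\{c_1,\dots,c_k\}$ achieve $2kM$. Let $M\to\infty$. $\square$

## D Proof of Theorem 5.1

*Proof.* We may assume $\epsilon<1/(1+2\tau)$, since otherwise the claim is trivial. With probability at least $1-n^{-\ell}$, inequality (2) holds for all bases. Let $X^0$ be a base with $g(X^0)=\mathrm{OPT}$. It has at most $\tau k_r$ pairs, and each node lies in at most $\tau$ of them. Lemma 4.1 with $h=\hat g$ and $d=\tau$ gives

$$\Phi(\tilde X_r,\tilde X_b)\ge g(\tilde X)\ge\frac{\hat g(X^0)}{1+2\tau}-\frac\epsilon2\mathrm{OPT}\ge\Bigl(\frac1{1+2\tau}-\epsilon\Bigr)\mathrm{OPT}.$$

It remains to show that $\Phi^*\le k_r\,\mathrm{OPT}$, for which we use the cyclic decomposition of [10]. Number the nodes of $S_r^*$ consecutively, and likewise those of $S_b^*$. Classify the pairs of $S_r^*\times S_b^*$ by the sum of their two numbers modulo $k_r$. Within a class, each blue seed occurs at most once and each red seed at most $\tau$ times, so the class belongs to $\mathcal I$. The $k_r$ classes together cover weight $\Phi^*$ by (1), and each covers at most OPT. $\square$

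## E Proof of Theorem 5.2

We use Bernstein's inequality in the following form. Let $Z$ be the average of $\theta$ independent Bernoulli variables of mean $p$. For $q\ge p$ and $\eta>0$,

$$\max\bigl\{\Pr[Z-p\ge\eta q],\ \Pr[p-Z\ge\eta q]\bigr\}\le\exp\Bigl(-\frac{\eta^2q\theta}{2+2\eta/3}\Bigr).\tag{3}$$

*Proof.* For $\eta=\epsilon/2$ and $q\ge\mathrm{OPT}/n$, the right side of (3) is at most $n^{-\ell}/(2N)$. Taking $Z=\hat g(Y)/n$ for a base $Y$ and $q=\mathrm{OPT}/n$ proves the first claim.

For the second, take $q=\Phi^*/n$, which is at least $\mathrm{OPT}/n$ by (1). Apply the upper-tail bound to the $N$ bases and the lower-tail bound to $P=S_r^*\times S_b^*$. Except with probability at most $(N+1)n^{-\ell}/(2N)\le n^{-\ell}$, we have both $g(\tilde X)\ge\hat g(\tilde X)-\epsilon\Phi^*/2$ and $\hat g(P)\ge(1-\epsilon/2)\Phi^*$. Lemma 4.1 with $h=\hat g$ and $d=k_b$ then gives

$$\Phi(\tilde X_r,\tilde X_b)\ge g(\tilde X)\ge\frac{\hat g(P)}{2k_b+1}-\frac\epsilon2\Phi^*\ge\Bigl(\frac1{2k_b+1}-\epsilon\Bigr)\Phi^*.\qquad\square$$

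## F Proof of Theorem 5.3

*Proof.* Draw an infinite sequence of independent RRP-sets in advance. Let $\hat g_i$ be the estimator given by the first $\theta_i$ of them, whether or not round $i$ is reached, and put $M_i=\max\{y_i,\mathrm{OPT}\}$.

If $\mathrm{LB}>\mathrm{OPT}\ge1$, then LB was set in some round $i$. The base $Y$ found in that round satisfies $\hat g_i(Y)\ge(1+\epsilon_2)M_i$, and so $\hat g_i(Y)-g(Y)\ge\epsilon_2M_i$. For fixed $i$ and $Y$, inequality (3) with $q=M_i/n$ and $\eta=\epsilon_2$ bounds the probability of this deviation by $n^{-\ell}/(N\log_2n)$. A union bound over rounds and bases gives $\Pr[\mathrm{LB}>\mathrm{OPT}]\le n^{-\ell}$. Outside this event, $|\mathcal R|\ge\lambda/\mathrm{LB}\ge\lambda/\mathrm{OPT}$. $\square$
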